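# Scale-Insensitive Complexity and Significance Tests for Smooth Neural Networks with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of one-hidden-layer networks with unrestricted weights, for a family of activations that includes GELU, ELU and the probit sigmoid. On $n$ independent inputs in $[-1,1]^d$ with densities at most $\kappa$, networks of width $k$ produce on average at most $\exp\{Ckd\log(n+\log\kappa)\}$ sign patterns. The order $kd\log n$ is sharp, and it holds for arbitrary inputs after a random perturbation of size $e^{-n}$. Existing Pfaffian bounds have $k^4d^2$ in place of $kd$. It follows that least squares with no constraint on any weight, followed by clipping, attains the minimax rate over every Sobolev ball up to a logarithm. We also obtain valid and consistent significance tests from the unconstrained fit, including one based on its partial derivatives. The main tool is a Turán-type inequality for sums of Gaussians that is uniform in their amplitudes.

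## 1 Introduction

A natural way to ask whether a covariate matters is to fit a neural network and examine its partial derivative. Horel and Giesecke (2020) developed this approach for one hidden layer, and Fallahgoul, Franstianto and Lin (2024) for several. Both use smooth activations and impose bounds on the weights.

Farrell, Liang and Misra (2021) showed that ReLU regression needs no such bounds. Their argument rests on the nearly linear pseudo-dimension of piecewise polynomial networks (Bartlett et al., 2019). Fallahgoul (2025) proposed to carry this scale-insensitive analysis over to significance testing, with general Lipschitz activations and moment conditions in place of weight constraints. Those conditions alone do not control complexity (Remark 1). The proposal nevertheless raises a basic question: is a smooth network with unrestricted weights as simple, statistically, as its number of parameters suggests?

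For $k$ hidden units and $d$ real inputs, the best published general bound we know is the $O(k^4d^2)$ bound of Karpinski and Macintyre (1997). Their Pfaffian method also underlies recent work on smooth networks (Ding et al., 2026). For a target of smoothness $s$ it gives squared error $n^{-2s/(2s+4d)}$, up to logarithms, against the optimal $n^{-2s/(2s+d)}$. Nearly linear bounds are known for logistic networks on bounded integer inputs, where the network is a rational function of transformed parameters (Bartlett and Williamson, 1996; see also Li et al., 2026). That reduction is unavailable for continuous covariates.

We answer the question for one hidden layer and a family of activations containing GELU, ELU, SELU and the probit sigmoid. There are three results. First, the logarithm of the expected number of sign patterns has exact order $kd\log n$, even when the inputs are only very slightly random. Second, unconstrained least squares is minimax optimal up to a logarithm. Third, the unconstrained fit supports significance tests, and a clipped form of the gradient statistic of Horel and Giesecke is consistent.

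The difficulty is cancellation. Output weights can magnify any error, so one cannot approximate each unit separately by a polynomial. We instead sort the units into groups with similar exponential behavior. A group can be approximated relative to its actual size, however much cancellation occurs inside it. Different groups cannot nearly cancel each other, except on an exponentially small set. Off that set, the sign of the network is decided by low-degree polynomial inequalities in $O(kd)$ auxiliary parameters.

The analytic step is modeled on the Turán–Nazarov inequality (Nazarov, 1993). It uses the Wronskian method of Voorhoeve and van der Poorten (1975). Voorhoeve, van der Poorten and Tijdeman (1975) bounded the complex zeros of such sums in terms of the size of the exponents. Our Lemma E.4 isolates one group while allowing all other exponents to be arbitrarily large. The final counting step follows Goldberg and Jerrum (1995).

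Section 2 sets out the framework, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Framework and Preliminaries

### 2.1 Regression Framework

We observe independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$ and write $f_\star(x)=\mathbb E[Y\mid X=x]$. Population and empirical averages are denoted by $P$ and $P_n$, and the corresponding $L^2$ norms by $\|\cdot\|_P$ and $\|\cdot\|_n$. We adopt the usual measurability conventions for suprema.

**Assumption 1 (Data Generation).** $|Y|\le M$, and $X$ has a Lebesgue density on $[-1,1]^d$ bounded by $\kappa\ge1$.

**Assumption 2 (Regularity).** $\|f_\star\|_{H^s([-1,1]^d)}\le B$ for some $s>0$.

### 2.2 Hypothesis Testing Framework

We consider two measures of the importance of the $j$th covariate:
$$\zeta_j=\mathbb E\big[(\partial_jf_\star(X))^2\big],\qquad \tau_j=\big\|f_\star-\mathbb E[f_\star(X)\mid X_{-j}]\big\|_P .$$
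The null hypothesis is $H_0:\zeta_j=0$. If $s\ge1$ and the density is positive almost everywhere, then $H_0$ says that $f_\star$ does not depend on $x_j$, and it is equivalent to $\tau_j=0$.

### 2.3 Neural Network Architecture

**Definition 1 (Admissible Activation).** A function $\psi$ is *admissible* if $\mathbb R$ can be partitioned into finitely many intervals with the following property. On each interval, $\psi$ agrees with a smooth function whose second derivative is a finite sum of terms $p(y)e^{Q(y)}$. Here $p$ is a real polynomial and $Q$ is a concave real polynomial of degree at most two.

Examples are the normal distribution function $\Phi$, the Gaussian $e^{-y^2}$, and GELU, $\psi(y)=y\Phi(y)$, for which $\psi''=(2-y^2)\Phi'$. ELU, SELU and all piecewise polynomials are also admissible. The logistic function is not.

**Definition 2 (Unrestricted Network Class).**
$$\mathcal F_k=\Big\{x\mapsto a_0+\sum_{i=1}^ka_i\psi(w_i\cdot x+b_i):\ a_i,b_i\in\mathbb R,\ w_i\in\mathbb R^d\Big\}.$$

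### 2.4 Scale-Insensitive Complexity

We measure complexity by the number of sign patterns on the sample, which involves no margin and no norm:
$$\Pi_n=\#\big\{(\mathbf 1\{F(X_i)>0\})_{i\le n}:F\in\mathcal F_k\big\}.$$

**Remark 1 (Lipschitz and moment conditions do not suffice).** Take $\psi=\cos$. The first coordinates of the $X_i$ are almost surely rationally independent. By Kronecker's theorem, a single unit then approximates any vector of $[-1,1]^n$ on the sample.

Now let $\psi$ be admissible, Lipschitz and not affine. Then $\psi''$ has limits at $\pm\infty$, and the Lipschitz condition forces them to vanish. A shifted and scaled second difference of $\psi$ therefore gives a bounded function $\chi$, made of three units, with
$$\chi(0)=1,\qquad\chi(\pm\infty)=0.\tag{2.1}$$
Let $\ell$ be a nonconstant affine function vanishing at $X_1$ and at no other sample point. As $t\to\infty$, the network $a\chi(t\ell)$ equals $a$ at $X_1$, and tends to zero at the other points and in $L^2(P)$. So for $k\ge3$ the class $\{F\in\mathcal F_k:PF^2\le1\}$ has infinite empirical Rademacher complexity. For this reason we clip fitted values, and we do not use the bounds stated in Fallahgoul (2025).

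### 2.5 Estimation Framework

The least squares infimum need not be attained. Let $\hat F\in\mathcal F_k$ be any measurable choice with
$$P_n(Y-\hat F)^2\le\inf_{F\in\mathcal F_k}P_n(Y-F)^2+M^2/n .$$
Write $[v]$ for $v$ clipped to $[-2M,2M]$, and set $\hat f=[\hat F]$. Clipping is applied only after fitting. Define $\hat f_{-j}$ in the same way from the networks that do not use $x_j$.

## 3 Inference with Unbounded Weights

Throughout, $\psi$ is admissible, $n\ge\max(2,kd)$, and
$$V_n=kd\log(n+\log\kappa).$$

### 3.1 Complexity of the Unrestricted Sieve

**Theorem 1 (Sharp Scale-Insensitive Complexity).** *Let $X_1,\dots,X_n$ be independent, each with a density on $[-1,1]^d$ bounded by $\kappa\ge1$. Then*
$$\log\mathbb E\,\Pi_n\le CV_n,$$
*where $C$ depends only on $\psi$. If $\psi$ is also Lipschitz and not affine, then almost surely*
$$\Pi_n\ge\binom{n}{d\lfloor k/3\rfloor}.$$

The two bounds have the same order $kd\log n$ on the logarithmic scale when $k\ge3$, $n\ge(kd)^2$ and $\log\kappa\le n^2$.

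The inputs need not be identically distributed, and $\kappa$ enters only through an iterated logarithm. For example, take any $n$ points of $[-\frac12,\frac12]^d$ and add independent uniform noise of size $e^{-n}$ to each coordinate. Then $\log\kappa\le nd$, and the upper bound is still $Ckd\log n$.

Theorem 1 follows from a deterministic statement.

**Proposition 1 (Signs Outside a Small Set).** *Let $0<\epsilon<1$, and let $F$ range over all sums of a network in $\mathcal F_k$ and an affine function. One can assign to each $F$ a Borel function $g_F:[-2,2]^d\to\{0,1,*\}$ such that:*

*a. $g_F(x)=\mathbf 1\{F(x)>0\}$ whenever $g_F(x)\ne*$;*

*b. the set $\{g_F=*\}$ has volume at most $\epsilon$;*

*c. on any $n\ge1$ points, the functions $g_F$ have at most $\{n(k+d+\log(1/\epsilon))\}^{Ckd}$ distinct restrictions, where $C$ depends only on $\psi$.*

### 3.2 Consistency of Unconstrained Least Squares

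Put
$$k_n=\big\lceil(n/\log n)^{d/(2s+d)}\big\rceil,\qquad\delta_n=(\log n/n)^{s/(2s+d)}.$$
Below, $C'$ denotes a constant depending only on $\psi,d,s,B,M$ and $\kappa$.

**Theorem 2 (Optimal Rates Without Weight Bounds).** *Under Assumption 1,*
$$\mathbb E\|\hat f-f_\star\|_P^2\le2\inf_{F\in\mathcal F_k}\|F-f_\star\|_P^2+CM^2\frac{V_n}{n},$$
*where $C$ depends only on $\psi$. If Assumption 2 also holds, $\psi$ is not piecewise polynomial and $k=k_n$, then*
$$\mathbb E\|\hat f-f_\star\|_P^2\le C'\delta_n^2 .$$

Up to the logarithm, this is the minimax rate (Stone, 1982). It holds for every $s>0$ and every approximate minimizer, however large its weights.

### 3.3 Significance Tests

Define a refitting statistic and a clipped gradient statistic:
$$D_j=\|\hat f-\hat f_{-j}\|_n,\qquad\hat\zeta_j=\frac1n\sum_{i=1}^n\big[\partial_j\hat F(X_i)\big]^2 .$$
The brackets again denote clipping. Without it, a narrow ridge of negligible height could make the gradient statistic arbitrarily large. Fan, Wang and Zhao (2024) deal with irregular derivatives by smoothing the fitted network. Here we use the derivative of the fit itself.

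**Theorem 3 (Size and Power).** *Let Assumptions 1 and 2 hold with $s\ge1$ and an almost everywhere positive density. Let $k=k_n$ and $a>0$.*

*a. Suppose $\psi$ is not piecewise polynomial. The test that rejects when $D_j>a\delta_n$ has size at most $C'/a^2$. Its power is at least $1-C'/a^2$ whenever $\tau_j\ge3a\delta_n$.*

*b. Suppose $\psi''(y)=p(y)e^{-y^2/2}$ on $\mathbb R$ with $p\ne0$, as for GELU and $\Phi$. Suppose also that $s>d$ and $|\partial_jf_\star|\le2M$. Then*
$$\mathbb E|\hat\zeta_j-\zeta_j|\le C'r_n,\qquad r_n=(\log n/n)^{\frac{2(s-d)}{3(2s+d)}}.$$
*Hence the test that rejects when $\hat\zeta_j>ar_n$ has size at most $C'/a$, and power at least $1-C'/a$ whenever $\zeta_j\ge2ar_n$.*

With $a=\log n$, both tests have vanishing size uniformly over the null and are consistent against every fixed alternative. This choice does not require knowing $C'$.

## 4 Conclusion

For GELU, ELU and probit networks with one hidden layer, removing all weight constraints leaves the complexity at the order of the parameter count times $\log n$. This supplies the missing step in a scale-insensitive theory of estimation and testing for these networks.

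Theorem 1 needs some randomness in the inputs, so it does not bound the worst-case pseudo-dimension. It also does not cover the logistic activation or several smooth hidden layers. Our tests are calibrated by bounds, and we obtain no limiting null distribution. Their detection rates are not claimed to be optimal; specially designed tests can do better under further assumptions (Lundborg et al., 2024).

## A Proof of Proposition 1

The proof uses Lemmas E.4 and E.5, whose proofs are independent of the rest of the paper.

### Step 1: Decomposition into atoms

Rescaling the input increases $\log(1/\epsilon)$ by $O(d\log 2d)$ and lets us work on the Euclidean unit ball $\mathbb B$. Call an entire function $\phi$ an *atom* if
$$\nabla^2\phi(x)=p(u\cdot x)\,e^{q(x)}\,uu^\top,\qquad q(x)=\alpha\,u\cdot x-\beta^2(u\cdot x)^2,$$
where $p$ is a polynomial, $|u|=1$ and $\beta\ge0$. Affine functions are atoms with $p=q=0$.

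By Definition 1, each unit is a sum of boundedly many atoms on each piece of $\psi$. Fix a representation of $F$. There are then $m=O(k)$ atoms, with degrees bounded in terms of $\psi$, such that
$$F(x)=F_{S(x)}(x),\qquad F_S=\sum_{i\in S}\phi_i .$$
The set $S(x)\subseteq\{1,\dots,m\}$ is found by comparing each $w_i\cdot x+b_i$ with the breakpoints of $\psi$.

Let $N$ be the least integer exceeding $m+d$, $\log(1/\epsilon)$, the degrees of the atoms, and a large absolute constant. Put $\lambda=e^{-4N}$. In this appendix $K$ denotes quantities of size $\exp(N^{O(1)})$. They may change from line to line, but never depend on the weights.

### Step 2: Groups and their sizes

For $q(x)=g\cdot x+\frac12x^\top\mathsf Hx$, put $\|q\|_*=|g|+\|\mathsf H\|$, with the operator norm. Join atoms $i$ and $j$ if $\|q_i-q_j\|_*\le N^{C_1}$. The absolute constant $C_1$ is fixed in Step 3.

Call the connected components *groups*. Label each group by one of its atoms $c$, and write $c(i)$ for the label of the group of $i$. Then $\|q_i-q_{c(i)}\|_*\le N^{C_1+1}$. Define
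$$G_{c,S}=e^{-q_c}\sum_{i\in S,\ c(i)=c}\nabla^2\phi_i,\qquad\mu_{c,S}=\max_{\mathbb B}\|G_{c,S}\| .$$

Let $|x|\le2$ and $|v|=1$. Apply Lemma E.4, with $G_1=0$, to $z\mapsto v^\top G_{c,S}(zx/2)v$. It shows that this function is at most $K\mu_{c,S}$ in modulus on $|z|\le4$. Let $T_D$ denote the Taylor polynomial of degree $D$ at the origin. Cauchy's estimates, used at $z=2$, give
$$\|G_{c,S}(x)\|\le K\mu_{c,S},\qquad\|G_{c,S}(x)-T_DG_{c,S}(x)\|\le K2^{-D}\mu_{c,S}\qquad(|x|\le2).\tag{A.1}$$

Choose $D_0=N^{O(1)}$ with $K2^{-D_0}\le\frac12$. For polynomials of degree $D_0$, Markov's inequality shows that the maximum on $\mathbb B$ and the Euclidean norm of the coefficients agree within a factor $K$. So the coefficient norm of $T_{D_0}G_{c,S}$ is within a factor $K$ of $\mu_{c,S}$. Call $c$ *active* for $S$ if this norm is nonzero. Otherwise $G_{c,S}\equiv0$.

As $S$ varies, $T_{D_0}G_{c,S}$ runs through subset sums of one vector per atom of the group. Lemma E.5 provides a list of scales for the group, no longer than the number of its atoms. For active $c$, let $\rho_{c,S}$ be the largest scale not exceeding the coefficient norm. Then
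$$K^{-1}\mu_{c,S}\le\rho_{c,S}\le K\mu_{c,S}.\tag{A.2}$$
Finally, set
$$\omega_c=1+\|q_c\|_*,\qquad E_{c,S}(x)=\rho_{c,S}\,\omega_c^{-2}e^{q_c(x)} .$$

### Step 3: The network is rarely much smaller than a group

We show that there is $\eta=1/K$ such that, for every $S$ and every active $c$,
$$\operatorname{vol}\{x\in\mathbb B:|F_S(x)|\le\eta E_{c,S}(x)\}\le2^dN^{O(1)}\lambda .\tag{A.3}$$

*Choice of a direction.* Let $x_*\in\mathbb B$ attain $\mu_{c,S}$. There is a unit vector $v$ with
$$|g\cdot v|\ge N^{-O(1)}|g|,\qquad|v^\top\mathsf Hv|\ge N^{-O(1)}\|\mathsf H\|$$
for the linear parts $g$ and Hessians $\mathsf H$ of all differences $q_i-q_j$, and also for $\mathsf H=G_{c,S}(x_*)$.

To see this, let $\xi$ be a standard normal vector. For nonzero $g$ and $\mathsf H$, the events $|g\cdot\xi|\le\delta|g|$ and $|\xi^\top\mathsf H\xi|\le\delta\|\mathsf H\|$ have probability $O(\sqrt\delta)$. For the second event, diagonalize $\mathsf H$ and condition on all but the dominant coordinate. Since $|\xi|^2\le2d$ with probability at least $\frac12$, a union bound gives a suitable $v=\xi/|\xi|$.

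Consider a segment $y+tv$, $|t|\le1$, with $y\perp v$ and $|y|\le1$. For $q=q_i-q_j$,
$$\max_{|t|\le1}\Big|\frac{d}{dt}q(y+tv)\Big|\ge\max\big\{|v^\top\mathsf Hv|,\ |g\cdot v|-\|\mathsf H\|\big\}\ge N^{-O(1)}\|q\|_* .$$
The exponent here does not depend on $C_1$. Fix $C_1$ so large that atoms in different groups satisfy the separation condition of Lemma E.4 on every such segment.

*Most segments see the group.* Put $g_0=v^\top G_{c,S}v$, so that $|g_0(x_*)|\ge\rho_{c,S}/K$. Apply the last assertion of Lemma E.4, with $G_1=0$, on every segment of length four centered at $x_*$. Integrating in polar coordinates gives
$$\operatorname{vol}\{x\in\mathbb B:|g_0(x)|\le\rho_{c,S}/K\}\le2^dN^{O(1)}\lambda .$$
We may therefore discard the segments $y+tv$ on which $\max_t|g_0|\le\rho_{c,S}/K$.

*The remaining segments.* Put $\varphi(t)=F_S(y+tv)$. Then $e^{-q_c}\varphi''$ equals $g_0$ plus terms from other groups. By Lemma E.4, there is $K_1=\exp(N^{O(1)})$ such that
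$$|\varphi''|>\rho_{c,S}\,e^{q_c}/K_1$$
outside $N^{O(1)}$ exceptional intervals of length less than $\lambda$.

Divide $[-1,1]$ into $\lceil2\omega_c/\lambda\rceil$ equal cells. On each cell, $e^{q_c}$ varies by at most a factor two. The cells meeting an exceptional interval have total length $N^{O(1)}\lambda$. In any other cell, (F.1) bounds the length of $\{|\varphi|\le\eta E_{c,S}\}$ by $C\sqrt{\eta K_1}/\omega_c$.

These lengths sum to at most $C\sqrt{\eta K_1}/\lambda$. Take $\eta=\lambda^4/K_1$ and integrate over $y$ to obtain (A.3).

### Step 4: Rational approximation of a group

Fix $x\in\mathbb B$ and $S=S(x)$. For each group define
$$\ell_c(x)=\alpha_c-2\beta_c^2\,u_c\cdot x,\qquad\gamma_c=1+|\ell_c(x)|+\beta_c .$$
Let $\sigma_c=-1$ if $\ell_c(x)>0$, and $\sigma_c=1$ otherwise. Put $h_c=2\sigma_cu_c-x$, so that $q_c$ is nonincreasing from $x$ to $x+h_c$. Since $1\le\sigma_cu_c\cdot h_c\le3$,
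$$-3\gamma_ct-9\gamma_c^2t^2\le q_c(x+th_c)-q_c(x)\le2-\gamma_ct\qquad(0\le t\le1).\tag{A.4}$$

Let $A_i^\pm$ be the affine function tangent to $\phi_i$ at $\pm2u_{c(i)}$, and put $A=\sum_{i\in S}A_i^{\sigma_{c(i)}}$. Taylor's formula gives the exact identity
$$F(x)=A(x)+\sum_{c\text{ active}}E_{c,S}(x)\,J_c,\tag{A.5}$$
where
$$J_c=\frac{\omega_c^2}{\rho_{c,S}}\int_0^1t\,e^{q_c(x+th_c)-q_c(x)}\,h_c^\top G_{c,S}(x+th_c)\,h_c\,dt .$$

Suppose $\gamma_c\ge\lambda\omega_c$. Then (A.1), (A.2) and (A.4) give $|J_c|\le K\omega_c^2/\gamma_c^2\le K$.

For $T\ge1$, ending the integral at $\min(1,T/\gamma_c)$ changes $J_c$ by at most $K(T+1)e^{-T}$. On the remaining range, the exponent has modulus at most $12T^2$, and $\omega_c^2\int t\,dt\le T^2/\lambda^2$. On that range, replace the exponential and $G_{c,S}$ by Taylor polynomials.

In this way any prescribed accuracy $\exp(-N^{O(1)})$ is reached with $T$ and both Taylor degrees of size $N^{O(1)}$. Fix $S$, $\sigma_c$ and the outcome of comparing $\gamma_c$ with $T$. The approximation to $J_c$ is then a rational function of degree $N^{O(1)}$ in $\omega_c$, $\rho_{c,S}$ and the data $(p_i,u_i,\alpha_i,\beta_i)$ of the atoms.

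The function $A$ is a subset sum of the $2m$ functions $A_i^\pm$. Apply Lemma E.5 to them, using the Euclidean norm of the coefficients. When $A\ne0$, this gives a scale $\rho_A$, from a list of at most $2m$, with
$$\rho_A\le\|A\|\le(2m+1)!\,\rho_A .$$

### Step 5: Definition of $g_F$

Take $T=N^{O(1)}$ sufficiently large, and use the first of the following cases that applies. In the last two, $E=\max_cE_{c,S}(x)$, with the maximum over active groups.

1. If no group is active, return $\mathbf 1\{A(x)>0\}$. This is correct by (A.5).

2. If $\gamma_c<\lambda\omega_c$ for some $c$, return $*$.

3. If $A\ne0$ and $\rho_A>e^TE$, return $*$ when $|A(x)|\le\lambda\rho_A$, and $\mathbf 1\{A(x)>0\}$ otherwise. This is correct because $|F(x)-A(x)|\le mKE<\lambda\rho_A$.

4. In the remaining case, write
$$\frac{F(x)}E=\frac{A(x)}{\rho_A}\,e^{\log\rho_A-\log E}+\sum_{c\text{ active}}J_c\,e^{\log E_{c,S}(x)-\log E},$$
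omitting the first term if $A=0$. Every exponent is at most $T$, and every factor multiplying an exponential has modulus at most $K$. Drop the terms with exponent below $-T$. Replace the other exponentials by Taylor polynomials of degree $N^{O(1)}$, and each $J_c$ by its approximation. This gives a number $Z$ with $|Z-F(x)/E|\le\eta/3$. Return $*$ if $|Z|\le\eta/2$, and $\mathbf 1\{Z>0\}$ otherwise.

Property (a) holds by construction.

For (b), note that a nonzero affine function $\ell$ satisfies $|\ell|\le2\lambda\|\ell\|$ only on a subset of $\mathbb B$ of volume $O(\lambda)$. Case 2 implies $|\ell_c(x)|<\lambda(|\alpha_c|+2\beta_c^2)$, so it contributes volume $O(m\lambda)$. Case 3 contributes $O(4^m\lambda)$, by a union bound over $A$.

In case 4, the output $*$ implies $|F_S(x)|\le\eta E_{c,S}(x)$ for some active $c$. Sum (A.3) over all $c$ and $S$. The total volume from all cases is at most $4^NN^{O(1)}e^{-4N}\le e^{-N}\le\epsilon$.

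### Step 6: Counting

There are at most $m^m$ maps $i\mapsto c(i)$. Fix one, and collect the following numbers in a vector $\theta$:

- the original weights;
- the data $(p_i,u_i,\alpha_i,\beta_i)$ of the atoms and the coefficients of the $A_i^\pm$;
- all $\omega_c$ and all scales, together with their logarithms.

Pad the lists of scales to their maximal lengths. Then $\theta$ has $O(kd)$ coordinates. We treat them as independent variables and ignore the relations among them, which can only increase the count. In particular, once a scale is selected, $\log E_{c,S}(x)$ is a polynomial in $\theta$.

For fixed $x$, the value $g_F(x)$ is determined in four rounds of comparisons:

1. Find $S$ and the signs $\sigma_c$.
2. Find the active groups and select the scales by comparing squared coefficient norms. Compare each $\gamma_c$ with $T$ and with $\lambda\omega_c$.
3. Compare the pairwise differences of the numbers $\log E_{c,S}(x)$ and $\log\rho_A$ with $0$ and $\pm T$.
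4. Make the final comparisons involving $A(x)$ or $Z$.

All denominators are positive when $\theta$ comes from a network, so they can be cleared. Given the earlier outcomes, each round then tests the signs of $N^{O(1)}$ polynomials in $\theta$ of degree $N^{O(1)}$.

By (F.2), each round has at most $(nN)^{O(kd)}$ joint outcomes on $n$ points. Multiplying over the four rounds and the $m^m$ maps proves (c). ∎

## B Proof of Theorem 1

Apply Proposition 1 with $\epsilon=1/(6n\kappa)$. Since $kd\le n$, the functions $g_F$ have at most $G=e^{CV_n}$ restrictions to any $4n$ points. Put
$$\nu=\max_F\#\{i:g_F(X_i)=*\}.$$
Each restriction of a $g_F$ is compatible with at most $2^\nu$ sign patterns, so $\Pi_n\le G2^\nu$. By Lemma E.6,
$$\mathbb E\,2^\nu\le\sum_{r\ge0}2^r\cdot2G4^{-r}=4G .$$
Hence $\mathbb E\,\Pi_n\le4G^2$.

The lower bound uses the construction of Baum (1988). Almost surely, any $d$ sample points lie on a hyperplane containing no other sample point. Split a given set of $d\lfloor k/3\rfloor$ points into blocks of size $d$, with hyperplanes $\{\ell_r=0\}$. With $\chi$ from (2.1) and $t$ large, the network $\sum_r\chi(t\ell_r)-\frac12$ is positive at exactly the given sample points. ∎

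## C Proof of Theorem 2

By rescaling $Y$, assume $M=1$.

### Step 1: A uniform deviation bound

Let $h(v,x,y)$ be bounded by $B_0$ and $B_0$-Lipschitz in $v\in[-2,2]$. Assume that
$$\mathbb E[h(v,X,Y)^2\mid X]\le B_0\,\mathbb E[h(v,X,Y)\mid X]\quad\text{for all }v.$$
Write $h_F(x,y)=h([F(x)],x,y)$. We claim that
$$\mathbb E\sup_{F\in\mathcal F_k}\Big(|P_nh_F-Ph_F|-\tfrac12Ph_F\Big)_+\le CB_0\frac{V_n}n .\tag{C.1}$$

Apply Proposition 1 in dimension $d+1$ to the functions $F(x)-t$, with $\epsilon=1/(6n^2\kappa)$. Attach to each observation an independent variable $U_i$, uniform on $[0,1]$. Put $t_l(u)=-2+4(l-u)/n$ for $1\le l\le n$, and define
$$\tilde f_F(x,u)=-2+\frac4n\#\{l:g_F(x,t_l(u))=1\},$$
$$\mathcal B_F=\{(x,u):g_F(x,t_l(u))=*\text{ for some }l\}.$$
Then $P(\mathcal B_F)\le n\kappa\epsilon=1/(6n)$, and $|\tilde f_F-[F]|\le4/n$ outside $\mathcal B_F$. The pairs $(\tilde f_F,\mathbf 1_{\mathcal B_F})$ have at most $e^{CV_n}$ restrictions to any $4n$ points.

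Fact (F.3) proves (C.1) with $\tilde f_F$ in place of $[F]$. This replacement changes $Ph_F$ by $O(B_0/n)$. It changes $P_nh_F$ by $O(B_0(1+\nu)/n)$, where $\nu$ is the largest number of observations in any $\mathcal B_F$. Lemma E.6 gives $\mathbb E\nu\le CV_n$, and (C.1) follows.

### Step 2: The oracle inequality

Take $h=(v-y)^2-(f_\star(x)-y)^2$. Its conditional mean is $(v-f_\star)^2$, and $h^2\le25(v-f_\star)^2$. By (C.1),
$$\mathbb E\|\hat f-f_\star\|_P^2\le2\,\mathbb E P_nh_{\hat F}+CV_n/n .$$
Clipping does not increase the squared loss. So for every fixed $F\in\mathcal F_k$, the definition of $\hat F$ gives $\mathbb EP_nh_{\hat F}\le\|F-f_\star\|_P^2+1/n$. This proves the first assertion.

### Step 3: Approximation

We follow Mhaskar (1996). Let $m=\lfloor k^{1/d}\rfloor$. On some piece $\psi$ is analytic and not a polynomial, so there is a point $b$ at which none of its derivatives vanishes.

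Take finite differences of $w\mapsto\psi(w\cdot x+b)$ on the grid $t\{0,\dots,m-1\}^d$, and let $t\to0$. This shows that every polynomial of degree less than $m$ in each variable is a uniform limit of networks in $\mathcal F_k$.

There is such a polynomial $\pi$ with
$$\|f_\star-\pi\|_{L^2}\le C'm^{-s},\qquad\text{and, if }s\ge1,\quad\|\nabla(f_\star-\pi)\|_{L^2}\le C'm^{1-s}.\tag{C.2}$$
To obtain it, extend $f_\star$ to an $H^s$ function supported in $(-2,2)^d$, substitute $x_i=3\cos\vartheta_i$, and truncate the cosine series. For $k=k_n$, both $m^{-2s}$ and $V_n/n$ are at most $C'\delta_n^2$. ∎

## D Proof of Theorem 3

Again assume $M=1$.

**Part (a).** Theorem 2 and (C.1), with $h=(v-f_\star)^2$, give $\mathbb E\|\hat f-f_\star\|_n^2\le C'\delta_n^2$.

Under $H_0$, averaging $\pi$ over $x_j$ does not increase its $L^2$ error. The proof of Theorem 2 therefore applies to $\hat f_{-j}$ as well. Hence $\mathbb ED_j^2\le C'\delta_n^2$, which bounds the size.

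In general $\|\hat f_{-j}-f_\star\|_P\ge\tau_j$. By (C.1), $\|\hat f_{-j}-f_\star\|_n^2\ge\tau_j^2/2-\xi$ for some $\xi\ge0$ with $\mathbb E\xi\le C'\delta_n^2$. The triangle inequality now gives
$$\mathbb E\big(\tau_j/\sqrt2-D_j\big)_+^2\le C'\delta_n^2,$$
and Markov's inequality gives the power bound.

**Part (b).** Let $G=\hat F-\pi$, and restrict it to a line parallel to the $j$th axis. Its second derivative is a polynomial of degree less than $m$, plus at most $k$ Gaussians multiplied by polynomials of degree $\deg p$.

A Gaussian times a polynomial of degree $r$ is a pointwise limit of combinations of $r+1$ translated Gaussians. A polynomial is the limit of its products with increasingly wide Gaussians. Sign changes of a pointwise limit persist in close approximants. So (F.4) shows that $G$ has $O(k)$ intervals of monotonicity on the line.

On each such interval, the integral of $|\partial_jG|$ over $\{|G|\le t\}$ is at most $2t$. Therefore
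$$P\big(|\partial_jG|\,\mathbf 1\{|G|\le t\}\big)\le C'kt .$$
For $t\le1$, the event $|G|>t$ implies $|\hat f-f_\star|\ge t/2$ or $|\pi-f_\star|\ge t/2$. By Theorem 2 and (C.2), its expected probability is at most $C'\delta_n^2/t^2$.

Choose $t=(\delta_n^2/k)^{1/3}$. Since $(k_n\delta_n)^{2/3}\le C'r_n$, we obtain
$$\mathbb E\,P\big|[\partial_j\hat F]-\partial_jf_\star\big|\le\mathbb E\,P\min(|\partial_jG|,4)+C'm^{1-s}\le C'r_n .$$

The function $\partial_j\hat F$ is a network of width $k$ with the admissible activation $\psi'$. By (C.1) with $h=|v-\partial_jf_\star(x)|$, the same bound holds with $P_n$ in place of $P$. Finally,
$$|\hat\zeta_j-\zeta_j|\le4P_n\big|[\partial_j\hat F]-\partial_jf_\star\big|+\big|(P_n-P)(\partial_jf_\star)^2\big| ,$$
and the last term has mean at most $4/\sqrt n\le C'r_n$. The size and power bounds follow from Markov's inequality. ∎

## E Supporting Lemmas

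A *term* is a function $pe^q$ of one variable, where $p$ and $q$ are real polynomials and $\deg q\le2$. Its *rate* is $\|q'\|=\max_{[-1,1]}|q'|$. A *sum of size* $N\ge2$ is a sum of at most $N$ terms with $\deg p\le N$. Implied constants in this appendix are absolute, and $0<\lambda\le1\le\Lambda$.

Let $u_j=p_je^{q_j}$, for $j\le m\le N$, be linearly independent terms with $\deg p_j\le N$. Their Wronskians have the form
$$W_j=W(u_1,\dots,u_j)=R_j\,e^{q_1+\dots+q_j},$$
where $R_0=1$ and each $R_j$ is a nonzero polynomial of degree at most $2N^2$. The operators $L_jG=W(u_1,\dots,u_j,G)/W_j$ have the classical factorization
$$L_j=(\partial-r_j)\cdots(\partial-r_1),\qquad r_j=q_j'+\frac{R_j'}{R_j}-\frac{R_{j-1}'}{R_{j-1}}.\tag{E.1}$$
If $G$ is a sum of size $N$, then $R_jL_jG$ is a sum of size $N^{O(1)}$ with the same exponents as $G$.

Call a real point *$\delta$-clear* of a polynomial if it is at distance at least $\delta$ from the real part of each complex zero.

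**Lemma E.1 (Zeros).** *A sum of size $N$ either vanishes identically or has $N^{O(1)}$ real zeros.*

*Proof.* Write $G=\sum_{j\le m}a_ju_j$ with independent terms and $a_m\ne0$. Consider an interval free of zeros of the $R_j$. There $L_{m-1}G=a_mW_m/W_{m-1}$ does not vanish. By (E.1) and Rolle's theorem, $G$ has at most $m-1$ zeros in the interval. The zeros of the $R_j$ cut the line into $N^{O(1)}$ such intervals. ∎

**Lemma E.2 (Descent).** *Let $G$ be a sum of size $N$ with $|G|\le1$ on an interval $I\subseteq[-1,1]$ of length $\lambda$. There is an interval $J\subseteq I$ of length at least $\lambda\exp(-N^{O(1)})$, whose points are $\lambda N^{-O(1)}$-clear of all $R_j$, on which*
$$|L_jG|\le(2/\lambda)^{N^{O(1)}}\prod_{i\le j}(1+\|q_i'\|)\qquad(0\le j\le m).$$

*Proof.* Start with a subinterval of length $\lambda N^{-O(1)}$ whose points are clear as required. On it, $|r_i|\le\|q_i'\|+N^{O(1)}/\lambda$.

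Suppose $|L_jG|\le b$ on the current interval. Apply Lemma E.1 to $R_j^3(L_jG)''$. It gives a subinterval $J'$, of relative length $N^{-O(1)}$, on which $(L_jG)'$ is monotone. On the middle third of $J'$ we then have $|(L_jG)'|\le6b/|J'|$, and hence
$$|L_{j+1}G|\le b\,\big(6/|J'|+|r_{j+1}|\big).$$
Repeat this step $m$ times. ∎

In the next two lemmas, $K$ denotes quantities of size $\exp\{N^{O(1)}(\Lambda+\log(1/\lambda))\}$.

**Lemma E.3 (Propagation).** *Let $u_1,\dots,u_m$ have rates at most $\Lambda$, and let $G$ lie in their span.*

*a. If $x\in[-1,1]$ is $\lambda N^{-O(1)}$-clear of all $R_j$, then $\max_{|z|\le4}|G(z)|\le K\max_{j<m}|L_jG(x)|$.*

*b. If $I\subseteq[-1,1]$ is an interval of length $\lambda$, then $\max_{|z|\le4}|G(z)|\le K\max_I|G|$.*

*Proof.* The functions $y_j=L_jG$ satisfy $y_j'=r_{j+1}y_j+y_{j+1}$, with $y_m=0$. Choose a radius in $[4,5]$ that differs by at least $N^{-O(1)}$ from the modulus of every zero of every $R_j$. Move vertically from $x$ to the circle of that radius about the origin, and then once around it.

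Along this path, $|q_j'|=O(\Lambda)$. Also, for each zero $z_0$,
$$\int\frac{|dz|}{|z-z_0|}\le N^{O(1)}+O(\log(1/\lambda)).$$
Gronwall's inequality therefore bounds $G$ on the circle, and the maximum principle gives (a). Part (b) follows from (a) and Lemma E.2. ∎

**Lemma E.4 (Separated Groups Do Not Cancel).** *There is an absolute constant $C_0$ with the following property. Let $G_0+G_1$ be a sum of size $N$ in which the terms of $G_0$ have rates at most $\Lambda$. Suppose that $\|q'-\tilde q'\|\ge N^{C_0}$ for every exponent $q$ of $G_0$ and every exponent $\tilde q$ of $G_1$. Then, for each interval $I\subseteq[-1,1]$ of length $\lambda$,*
$$\max_{|z|\le4}|G_0(z)|\le K\max_I|G_0+G_1| .$$
*Consequently, if $\max_{[-1,1]}|G_0|\ge\mu>0$, the subset of $[-1,1]$ where $|G_0+G_1|\le\mu/(2K)$ is a union of $N^{O(1)}$ intervals of length less than $\lambda$.*

The rates of $G_1$ may be arbitrarily large.

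*Proof.* By Lemma E.3 we may assume that neither sum vanishes. Normalize so that $\max_I|G_0+G_1|=1$.

Choose independent terms $u_1,\dots,u_b$ spanning the terms of $G_0$, with exponents $q_j$. Choose $v_1,\dots,v_a$ similarly for $G_1$, with exponents $\tilde q_i$. The combined family is independent, because exponentials of real polynomials with nonconstant differences are independent over the polynomials.

Define
$$LG=\frac{W(v_1,\dots,v_a,G)}{W(v_1,\dots,v_a)},\qquad\Omega=\prod_{i\le a}(1+\|\tilde q_i'\|).$$
We show that $LG_0$ is at most $K\Omega$, and that $L$ expands every element of the span of the $u_j$ by at least $\Omega/K$.

*Upper bound.* Let $R$ be the polynomial factor of $W(v_1,\dots,v_a)$, scaled to have maximum modulus one on $[-1,1]$. Since $LG_1=0$, Lemma E.2 gives $|RLG_0|\le K\Omega$ on an interval of length $\lambda\exp(-N^{O(1)})$. The sum $RLG_0$ has size $N^{O(1)}$ and rates at most $\Lambda$. So Lemma E.3(b) extends the bound to $|z|\le4$.

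Put $W_{i,j}=W(v_1,\dots,v_i,u_1,\dots,u_j)$, with polynomial factor $R_{i,j}$. Choose $\delta=N^{-O(1)}$ and $x\in[-1,1]$ such that $x$ is $2\delta$-clear of all $R_{i,j}$ and all $q_j'-\tilde q_i'$. Let $\Delta$ be the disc of radius $\delta$ about $x$.

For $z\in\Delta$, $t\in[-1,1]$ and any zero $z_0$ of these polynomials,
$$|t-z_0|\le(1+3/\delta)\,|z-z_0| .\tag{E.2}$$
In particular $|R|\ge1/K$ on $\Delta$. Write $\mathcal Ju=(u(x),u'(x),\dots,u^{(b-1)}(x))$. Cauchy's estimates give
$$|\mathcal JLG_0|\le K\Omega .\tag{E.3}$$

*The matrix of $L$.* Since $W_{0,b}(x)\ne0$, there is a $b\times b$ matrix $\mathsf T$ with $\mathsf T\mathcal Ju=\mathcal JLu$ for all $u$ in the span of the $u_j$.

By (E.1) and Cauchy's estimates on $\Delta$, the operators $L_j$ built from $u_1,\dots,u_b$ have coefficients at most $K$ at $x$. Lemma E.3(a) then gives
$$\max_{|z|\le4}|u(z)|\le K|\mathcal Ju| .\tag{E.4}$$
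In the factorization of $L$, the $i$th coefficient is at most $N^{O(1)}(1+\|\tilde q_i'\|)$ on $\Delta$. Apply the factors one at a time, shrinking the radius by $\delta/(2N)$ at each step. Together with (E.4), this gives $\|\mathsf T\|\le K\Omega$.

*The determinant.* Row operations show that $W(Lu_1,\dots,Lu_b)=W_{a,b}/W_{a,0}$. Hence, at $x$,
$$|\det\mathsf T|=\Big|\frac{W_{a,b}}{W_{a,0}W_{0,b}}\Big|=\prod_{i\le a,\ j\le b}\Big|\frac{W_{i,j}W_{i-1,j-1}}{W_{i,j-1}W_{i-1,j}}\Big| .$$
Jacobi's identity states that $W(\mathbf f,g,h)\,W(\mathbf f)=W\big(W(\mathbf f,g),W(\mathbf f,h)\big)$ for any list $\mathbf f$. It shows that the $(i,j)$ factor equals
$$\Big|q_j'-\tilde q_i'+\frac{R_{i-1,j}'}{R_{i-1,j}}-\frac{R_{i,j-1}'}{R_{i,j-1}}\Big|(x).$$

By (E.2), $|q_j'-\tilde q_i'|(x)\ge N^{-O(1)}\|q_j'-\tilde q_i'\|$. The two quotients are at most $N^{O(1)}$. So for $C_0$ large enough, the factor is at least
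$$N^{-O(1)}\|q_j'-\tilde q_i'\|\ge N^{-O(1)}\,\frac{1+\|\tilde q_i'\|}{2+\Lambda}.$$
Thus $|\det\mathsf T|\ge\Omega^b/K$, and
$$\|\mathsf T^{-1}\|\le\frac{\|\mathsf T\|^{b-1}}{|\det\mathsf T|}\le\frac K\Omega .$$
By (E.3), $|\mathcal JG_0|\le K$. Now (E.4) proves the inequality.

The inequality shows that the stated sublevel set contains no interval of length $\lambda$. Lemma E.1, applied to $G_0+G_1\pm\mu/(2K)$, bounds its number of components. ∎

The next lemma is in the spirit of Frank and Tardos (1987).

**Lemma E.5 (Few Scales).** *For vectors $g_1,\dots,g_m$ in a normed space, there is a list of at most $m$ positive numbers such that every nonzero subset sum $g$ satisfies $\rho\le\|g\|\le(m+1)!\,\rho$ for some $\rho$ in the list.*

*Proof.* Order the vectors $z\in\{0,1\}^m$ by increasing value of $\|\sum_iz_ig_i\|$. Keep each vector that is not in the span of its predecessors. At most $m$ are kept, and their positive values form the list.

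Each $z$ is a combination of kept vectors that come no later than $z$. By Cramer's rule, the coefficients have modulus at most $m!$. Take for $\rho$ the value of the last of these kept vectors. ∎

**Lemma E.6 (Exceptional Sets).** *Let $Z_1,\dots,Z_n$ be independent. Consider a family of sets with at most $G$ traces on any $4n$ points, such that each set contains each $Z_i$ with probability at most $1/(6n)$. Let $\nu$ be the largest number of the $Z_i$ in one set. Then $\mathbb P(\nu\ge r)\le2G4^{-r}$.*

*Proof.* This is the ghost-sample argument of Vapnik and Chervonenkis. Draw three independent copies of each $Z_i$. Given $\nu\ge r$, a maximizing set misses all the copies with probability at least $\frac12$.

Now condition on the unordered quadruples. A fixed trace contains at least $r$ originals and no copy with probability at most $4^{-r}$. Sum over the traces. ∎

## F Key Inequalities

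We use the following known results.

**(F.1) Van der Corput's sublevel estimate.** If $\varphi$ is twice continuously differentiable and $|\varphi''|\ge a>0$ on an interval, then $\{|\varphi|\le b\}$ has length at most $C\sqrt{b/a}$ in that interval.

**(F.2) Sign conditions** (Warren, 1968; Goldberg and Jerrum, 1995). A family of $r$ real polynomials of degree at most $D\ge1$ in $W$ variables takes at most $(8eDr)^W$ sign vectors in $\{-,0,+\}^r$.

**(F.3) Localized deviations.** Suppose that every function $h$ in a class satisfies $|h|\le B_0$ and $Ph^2\le B_0Ph$. Suppose also that the class has at most $G\ge2$ restrictions to any $n$ points. Then
$$\mathbb E\sup_h\Big(|P_nh-Ph|-\tfrac12Ph\Big)_+\le CB_0\frac{\log G}n .$$
This is the integrated form of Theorem 3.3 of Bartlett, Bousquet and Mendelson (2005). To apply it, note that the finite-class maximal inequality and contraction bound the Rademacher average of $\{h:Ph^2\le r\}$ by $C\big(\sqrt{r\log G/n}+B_0\log G/n\big)$.

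**(F.4) Sign changes of Gaussian sums** (Kalai, Moitra and Valiant, 2010). A linear combination of $r$ univariate Gaussian densities has at most $2(r-1)$ sign changes. The case of repeated variances follows from that of distinct variances by perturbation.
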